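# Gaussian Geometry or a Modality Gap: A Cumulant Criterion for Optimal CLIP Encoders on Log-Concave Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy modalities cannot be aligned perfectly, and it is then unclear whether CLIP still prefers the uniform, asymptotically Gaussian distribution on the sphere. We study the population loss over all pairs of measurable encoders into $\mathbb S^{d-1}$. We assume that at least $d$ leading canonical correlations are nearly equal and separated from the rest, and that their canonical variables are strongly log-concave. The inverse temperature is $\beta d$, where $d^{-1/10}\le\beta\le\beta_0$ and $\beta_0$ is a small constant. We prove that the problem reduces, with error $O(\beta^5d)$, to minimizing a polynomial in which the cumulants of one modality multiply those of the other. For many independent, identically distributed factors we solve the reduced problem. Outside one degenerate case, and up to errors that vanish with $\beta$, the optimum has one of three geometries: it selects single factors, it takes differences of two factors, or it is uniform on the sphere. The choice depends only on the signs of the product of the two skewnesses and the product of the two excess kurtoses. In the first two geometries the modalities stay a constant Wasserstein distance apart, although their centroids nearly coincide. In the same model, pooling negatives across modalities restores Gaussian geometry whenever one modality has nonzero excess kurtosis.

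## 1 Introduction

Contrastive learning is usually described by two properties: positive pairs are aligned, and embeddings are uniform on the sphere (Wang & Isola, 2020). In high dimension, uniformity gives Gaussian projections (Betser et al., 2026).

Anonymous (2026) ask whether the multimodal loss of CLIP (Radford et al., 2021) has the same preference. They show that its alignment and repelling terms have incompatible minimizers, and they bound the attainable alignment by the Hirschfeld–Gebelein–Rényi (HGR) maximal correlation of the data. Their optimization ranges over joint laws of embeddings, and they do not determine the minimizers of the full loss. With noisy data, most joint laws cannot be produced by any encoders. The question is therefore which of the realizable geometries CLIP prefers.

We answer this for data with many equally correlated, strongly log-concave factors, when the inverse temperature lies between $d^{9/10}$ and a small multiple of $d$. The maximal correlation fixes the distance between paired embeddings, but it does not fix their distribution.

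The mechanism is an expansion of the repelling term into inner products between the cumulant tensors of the two embedding laws. If the laws agree, these products are squares, and the Gaussian minimizes them. If the laws differ, the products can be negative. The loss then rewards encoders for preserving the features in which the two modalities are shaped differently.

**Contributions.** All results assume the temperature range above and Assumption 1.

- We reduce minimization over all measurable encoder pairs to a finite-dimensional problem. The reduction identifies both the optimal value and the near-optimal encoders, and it needs no independence between factors (Section 3.3).
- For many i.i.d. factors, we classify the near-optimal encoders into three geometries by two cumulant signs, leaving one degenerate case open. Two of these geometries have a distributional modality gap of explicit size (Section 3.4).
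- For the same data, if one modality has nonzero excess kurtosis, we show that pooled negatives give approximately uniform embeddings while attaining the HGR alignment bound up to $O(\beta^4)$ (Section 3.5).

The appendices contain all proofs.

## 2 Related Work

**Uniformity and Gaussianity.** Wang & Isola (2020) identify the aligned uniform optimum when it is realizable, and Yi et al. (2025) state a two-encoder version for unconstrained embedding laws. Betser et al. (2026) obtain Gaussian projections under alignment and concentration assumptions. Zhao et al. (2026) expand the repelling term of a single marginal around the uniform law, and Torralba & Weiss (2026) analyze the loss for Gaussian embeddings. We place assumptions only on the data and derive the embedding laws.

**The modality gap.** The gap described by Liang et al. (2022) has been attributed to dimensional collapse (Yi et al., 2025) and to low temperature (Mager et al., 2026). Closest to our mechanism, Cai et al. (2026) find a negative divergence between the two marginals in the multimodal energy, and show that it can sustain a gap. We determine, in our model, when a gap occurs at the global optimum and how large it is.

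**Spectral and cumulant methods.** Contrastive losses are related to singular functions of the data (HaoChen et al., 2021; Nakada et al., 2023). Singular values cannot choose among equally correlated directions. We show that CLIP makes this choice through a cross-modal version of the cumulant contrasts used in independent component analysis (Comon, 1994).

Our proofs use the log-concavity of conditional laws in entropic transport, as in Chewi & Pooladian (2023). They also use cumulant expansions in the style of Barbour (1986) and iterated Poincaré inequalities, as in Bobkov et al. (2019).

## 3 Population Analysis under Imperfect Alignment

### 3.1 Preliminaries

Let $(X_I,X_T)$ be a positive pair taking values in standard Borel spaces. Encoders are measurable maps $f,g$ into $\mathbb S^{d-1}$, and $\mu_I,\mu_T$ are the laws of $f(X_I),g(X_T)$. Write $\alpha=1/\tau$ for the inverse temperature and $\beta=\alpha/d$. The population CLIP loss is

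$$\mathcal L(f,g)=-\alpha\,\mathbb E\langle f(X_I),g(X_T)\rangle+\mathcal L^{\rm rep}(\mu_I,\mu_T),$$

$$\mathcal L^{\rm rep}(\mu,\nu)=\tfrac12\mathbb E_{z\sim\mu}\log\mathbb E_{z'\sim\nu}e^{\alpha\langle z,z'\rangle}+\tfrac12\mathbb E_{z'\sim\nu}\log\mathbb E_{z\sim\mu}e^{\alpha\langle z,z'\rangle}.$$

We distinguish three gaps:

- the *paired gap* $\Delta_{\rm gap}=\mathbb E\|f-g\|^2$;
- the *centroid gap* $\Delta_{\rm centroid}=\|\mathbb Ef-\mathbb Eg\|^2$;
- the *distributional gap* $\mathcal W_2(\mu_I,\mu_T)$, the 2-Wasserstein distance between the marginals.

The uniform law on the sphere is $\sigma_d$. The $k$-th cumulant tensor of $Z$ is $\kappa_k(Z)$. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise inner product and norm. A random vector is *isotropic* if it is centered with identity covariance. It is *$K$-strongly log-concave* if its density is $e^{-\|x\|^2/(2K)}$ times a log-concave function.

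### 3.2 The data model

**Assumption 1.** There are isotropic, $K$-strongly log-concave vectors $u=u(X_I)$ and $v=v(X_T)$ in $\mathbb R^n$, with $n\ge d$, and numbers $0\le\rho'<\rho$ and $\theta\ge0$, such that:

1. $\mathbb E[v\mid X_I]=\Gamma u$ and $\mathbb E[u\mid X_T]=\Gamma v$, where $\Gamma$ is diagonal, with largest entry $\rho$ and all entries at least $\rho-\theta$.
2. If $\xi(X_I)$ and $\zeta(X_T)$ are centered, square-integrable and uncorrelated with $u$ and $v$ respectively, then $|\mathbb E\xi\zeta|\le\rho'(\mathbb E\xi^2\,\mathbb E\zeta^2)^{1/2}$.

Thus $u,v$ are the leading nonlinear canonical variables, and $\rho$ is the HGR maximal correlation. A repeated leading correlation is the natural setting for our question. Centered embeddings of full rank can attain the HGR alignment bound only if that correlation has multiplicity at least $d$.

We call a pair *near-optimal* if its loss is within $\beta^5d$ of the infimum. Every minimizer is near-optimal. For a $d\times n$ matrix $A$, put

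$$\operatorname{dist}^2(f,g;A)=\tfrac12\mathbb E\big\|f-Au/\sqrt d\big\|^2+\tfrac12\mathbb E\big\|g-Av/\sqrt d\big\|^2.$$

### 3.3 A variational principle for CLIP

Let $\mathcal A=\{A\in\mathbb R^{d\times n}:\|A\|^2=d,\ AA^\top\preceq2I\}$. With $W=AA^\top$, define

$$\begin{aligned}\mathcal J(A)={}&-\beta\operatorname{tr}(A\Gamma A^\top)+\frac{\beta^2}2\operatorname{tr}W^2-\frac{\beta^4}4\operatorname{tr}W^4\\&+\frac{\beta^3}{6}\langle\kappa_3(Au),\kappa_3(Av)\rangle+\frac{\beta^4}{24}\langle\kappa_4(Au),\kappa_4(Av)\rangle.\end{aligned}$$

**Theorem 1 (Reduction to cumulants).** *There are $\beta_0,C>0$, depending only on $K,\rho,\rho'$, with the following property. Under Assumption 1, if $d^{-1/10}\le\beta\le\beta_0$ and $\theta\le\beta/4$, then*

$$\Big|\inf_{f,g}\mathcal L(f,g)-\min_{\mathcal A}\mathcal J\Big|\le C\beta^5d.$$

*For every near-optimal pair there is $A\in\mathcal A$ with $\mathcal J(A)\le\min_{\mathcal A}\mathcal J+C\beta^5d$ and $\operatorname{dist}^2(f,g;A)\le C\beta^3$. Moreover,*

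$$|\Delta_{\rm gap}-2(1-\rho)|\le2\theta+C\beta^4,\qquad\Delta_{\rm centroid}\le C\beta^4.$$

The constants do not depend on $d$ or $n$. The powers of $\beta$ order the preferences of the loss. Order $\beta$ selects the canonical variables, and order $\beta^2$ whitens the embedding. Orders $\beta^3$ and $\beta^4$ choose its shape.

### 3.4 Three optimal geometries

Suppose now that $u$ has i.i.d. coordinates and that $v$ has i.i.d. coordinates, possibly with a different law. Set

$$s_3=\kappa_3(u_1)\,\kappa_3(v_1),\qquad s_4=\kappa_4(u_1)\,\kappa_4(v_1).$$

These are the products of the skewnesses and of the excess kurtoses.

A *selection matrix* has as its rows $d$ distinct coordinate vectors $e_i$. A *difference matrix* has rows $(e_i-e_j)/\sqrt2$ for $d$ disjoint pairs $\{i,j\}$.

**Theorem 2 (Classification).** *Suppose Assumption 1 holds and that $u$ and $v$ each have i.i.d. coordinates. Let $d^{-1/10}\le\beta\le\beta_0$, $\theta\le\beta^4$ and $n\ge4d/\sqrt\beta$, where $\beta_0$ and all constants depend only on $K,\rho,\rho',s_3,s_4$. Then*

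$$\frac1d\inf_{f,g}\mathcal L=-\rho\beta+\frac{\beta^2}2-\frac{\beta^4}4+\min\Big\{\frac{s_3\beta^3}6+\frac{s_4\beta^4}{24},\ \frac{s_4\beta^4}{96},\ 0\Big\}+O(\beta^5).\tag{1}$$

*Every near-optimal pair satisfies the following.*

1. ***Selection.*** *If $s_3<0$, or if $s_3=0$ and $s_4<0$, then $\operatorname{dist}^2(f,g;OA)\le C\beta$ for some selection matrix $A$ and orthogonal matrix $O$.*
2. ***Differences.*** *If $s_3>0$ and $s_4<0$, the same holds with a difference matrix $A$.*
3. ***Gaussian geometry.*** *If $s_3\ge0$ and $s_4>0$, then $\mathcal W_2^2(\mu_I,\sigma_d)+\mathcal W_2^2(\mu_T,\sigma_d)\le C\beta^{1/3}$.*

*Let $q_I,q_T$ be the laws of $u_1,v_1$ in case 1, and of $(u_1-u_2)/\sqrt2,\ (v_1-v_2)/\sqrt2$ in case 2. In both cases,*

$$\begin{aligned}\mathcal W_2(\mu_I,\mu_T)&=\mathcal W_2(q_I,q_T)+O(\sqrt\beta),\\ \mathcal W_2(\mu_I,\sigma_d)&=\mathcal W_2(q_I,\mathcal N(0,1))+O(\sqrt\beta),\end{aligned}\tag{2}$$

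*and likewise for $\mu_T$. The leading terms in (2) are strictly positive.*

In cases 1 and 2 the distributional gap stays bounded away from zero as $\beta\to0$. A small term of the loss decides between encoders that are far apart, because the larger terms do not distinguish them. When $s_3\ge0$ and $s_4=0$, formula (1) holds, but we do not determine the geometry.

### 3.5 Pooled negatives restore Gaussian geometry

Mager et al. (2026) propose drawing negatives from both modalities. With equal weights, the corresponding population loss is

$$\mathcal L_{\rm pool}(f,g)=-\alpha\,\mathbb E\langle f,g\rangle+\mathcal L^{\rm rep}(\bar\mu,\bar\mu),\qquad\bar\mu=\tfrac12(\mu_I+\mu_T).$$

**Theorem 3.** *Assume the hypotheses of Theorem 2, and that $\kappa_4(u_1)$ or $\kappa_4(v_1)$ is nonzero. Let $\beta_0$ and $C$ depend also on the third and fourth cumulants of $u_1,v_1$. Every near-optimal pair for $\mathcal L_{\rm pool}$ satisfies*

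$$\mathcal W_2^2(\mu_I,\sigma_d)+\mathcal W_2^2(\mu_T,\sigma_d)\le C\beta^{1/3},\qquad|\Delta_{\rm gap}-2(1-\rho)|\le C\beta^4.$$

Pooling replaces each product of cumulants by an average of squares, so only case 3 remains.

## 4 Examples

Let $p,p'$ be standardized Beta densities with parameters greater than one. They are strongly log-concave and have bounded support. For small $\rho>0$, draw $n$ independent pairs $(u_i,v_i)$ from the density

$$p(x)\,p'(y)\,(1+\rho xy).$$

Let each modality be any injective measurable function of its factors and of independent private noise. The nonzero singular values of the conditional expectation operator are the powers $\rho^k$, so Assumption 1 holds with $\theta=0$ and $\rho'=\rho^2$.

| Image factor | Text factor | $s_3$ | $s_4$ | Optimal geometry |
|---|---|---|---|---|
| Beta(2,3) | Beta(3,2) | $-$ | $+$ | selection, with a gap |
| Beta(2,3) | Beta(2,20) | $+$ | $-$ | differences, with a gap |
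| Beta(2,3) | Beta(2,3) | $+$ | $+$ | Gaussian |

With a common $\rho$, the three data sets have the same canonical correlations. Even the full correlation spectrum therefore does not determine the geometry.

Two common diagnostics can miss the difference. The centroid gap is $O(\beta^4)$ in every row. Also, for a generic rotation $O$, each coordinate of $OAu$ is nearly Gaussian by the central limit theorem, even when $A$ is a selection matrix.

## 5 Conclusion

In our model and temperature range, the maximal correlation sets the paired gap, and higher cumulants set the embedding laws. For i.i.d. factors, Gaussian geometry is one of three outcomes. The other two arise because the repelling term rewards differences in shape between the modalities.

The results have several limits. They concern the population loss, they describe optimal encoders up to errors that vanish with $\beta$, and we have not computed $\beta_0$. They do not cover discrete canonical variables, a fixed temperature as $d\to\infty$, or the prototype loss of Anonymous (2026). The gap we find is a difference in shape, so it does not explain the centroid offset seen in trained models.

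## A Theoretical Setting

### A.1 Notation

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|Z\|_2^2=\mathbb E\|Z\|^2$. For a symmetric tensor $T$, $T[a]$ is its contraction with the vector $a$ in one index.

The positive constants $c,C$ may change from line to line. They depend only on the parameters allowed in the theorem being proved, and $\beta_0$ is taken small in terms of them.

A random vector $Z$ has *Poincaré constant $K$* if $\operatorname{Var}F(Z)\le K\|\nabla F(Z)\|_2^2$ for all smooth $F$. This implies that $Z$ has exponential moments near the origin and that $\operatorname{Cov}Z\preceq KI$.

### A.2 Analytic tools

We use four known results.

**(F1) Strong log-concavity** (Brascamp & Lieb, 1976). A $K$-strongly log-concave vector has Poincaré constant $K$. Its image under a matrix with orthonormal rows is again $K$-strongly log-concave.

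**(F2) Entropic transport** (Nutz, 2021, Section 4). Let $\mu,\nu$ be laws on $\mathbb R^d$ with finite second moments, and let $D$ be a symmetric matrix. Over couplings $Q$ of $\mu,\nu$, the supremum

$$\mathcal G(D)=\sup_Q\big\{\mathbb E_Q\langle DU,V\rangle-\mathrm{KL}(Q\,\|\,\mu\otimes\nu)\big\}$$

is attained at a unique $Q_D$. Its density with respect to $\mu\otimes\nu$ is $e^{\langle Dx,y\rangle-\varphi(x)-\psi(y)}$, with $\varphi,\psi$ integrable. In particular, $\mathcal G(D)=\mathbb E\varphi+\mathbb E\psi\ge0$ when $\mu,\nu$ are centered.

**(F3) Total cumulance** (Brillinger, 1969). The tensor $\kappa_k(U)$ is the sum, over partitions of its $k$ indices, of the joint cumulants of the conditional cumulants $\kappa_{|B|}(U\mid V)$ attached to the blocks $B$. The one-block partition contributes $\mathbb E\kappa_k(U\mid V)$.

**(F4) Stein kernels.** A Stein kernel of a centered vector $Z$ is a matrix $\chi(Z)$ with $\mathbb E\langle Z,F(Z)\rangle=\mathbb E\langle\chi(Z),\nabla F(Z)\rangle$ for smooth test fields $F$. An isotropic scalar with Poincaré constant $K$ has one with $\mathbb E\chi=1$ and $\mathbb E\chi^2\le K$ (Courtade et al., 2019). For a symmetric Stein kernel in any dimension, $\mathcal W_2(\operatorname{law}Z,\mathcal N(0,I))\le\|\chi-I\|_2$ (Ledoux et al., 2015, Proposition 3.1).

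**Lemma 1 (Cumulant bounds).** *Let $Z$ have Poincaré constant $K$.*

*(i) For $k\ge1$,*

$$\|\kappa_{k+1}(Z)[a]\|\le k!\,K^{k/2}\operatorname{Var}(\langle a,Z\rangle)^{1/2}.$$

*Consequently $\|\kappa_{k+1}(Z)\|^2\le k!^2K^k\operatorname{tr}\operatorname{Cov}Z$.*

*(ii) If $Z$ is centered, $\|a\|=1$, and $F$ is smooth with bounded derivatives of orders one to four, then*

$$\Big|\mathbb E[\langle a,Z\rangle F(Z)]-\sum_{k=1}^3\frac1{k!}\big\langle\kappa_{k+1}(Z)[a],\mathbb E\nabla^kF\big\rangle\Big|\le K^{5/2}\|\nabla^4F\|_2.$$

*Proof.* Applying the Poincaré inequality entrywise $k$ times gives

$$\|F\|_2\le K^{k/2}\|\nabla^kF\|_2\quad\text{if }\mathbb E\nabla^jF=0\text{ for }0\le j<k.\tag{3}$$

Define the Appell polynomials $\Psi_k$, with values in symmetric tensors, by

$$\frac{e^{\langle t,z\rangle}}{\mathbb Ee^{\langle t,Z\rangle}}=\sum_{k\ge0}\frac{\langle t^{\otimes k},\Psi_k(z)\rangle}{k!}.$$

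Compare coefficients in $t$. For a symmetric tensor $T$ of order $k$, we obtain

$$\mathbb E\nabla^j\langle T,\Psi_k\rangle=k!\,T\,\mathbf 1_{j=k},\qquad\operatorname{Cov}\big(\langle a,Z\rangle,\Psi_k(Z)\big)=\kappa_{k+1}(Z)[a]\quad(k\ge1).$$

The $k$-th derivative of $\langle T,\Psi_k\rangle$ is the constant $k!\,T$. By (3), $\|\langle T,\Psi_k\rangle\|_2\le k!K^{k/2}\|T\|$. Cauchy–Schwarz gives the first claim of (i), and summing over an orthonormal basis gives the second.

For (ii), apply (3) with $k=4$ to $F-\sum_{j=0}^3\langle\mathbb E\nabla^jF,\Psi_j\rangle/j!$. Then pair this function with $\langle a,Z\rangle$. ∎

## B Theoretical Results for the CLIP Loss

### B.1 Overview and proof strategy

The proof of Theorem 1 has four steps.

- **(S1)** For small $D$, conditional expectation under $Q_D$ is nearly linear (§B.2).
- **(S2)** This gives an expansion of $\mathcal G(D)$ whose error is uniform in the dimension (§B.3).
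- **(S3)** Any encoder pair is tested against a coupling built from its linear part. The nonlinear part loses more alignment than it can recover in the repelling term (§B.4).
- **(S4)** Normalized linear encoders, modified on a rare event, attain the bound (§B.5).

### B.2 (S1) The entropic coupling

In §B.2 and §B.3, $U\sim\mu$ and $V\sim\nu$ are isotropic and $K$-strongly log-concave in $\mathbb R^d$. Their joint law is $Q_D$, with $D$ symmetric and $\|D\|_{\rm op}\le\epsilon\le1$.

The marginal constraints let us define the potentials everywhere by

$$\varphi(x)=\log\int e^{\langle Dx,y\rangle-\psi(y)}d\nu(y),\qquad\psi(y)=\log\int e^{\langle Dx,y\rangle-\varphi(x)}d\mu(x).\tag{4}$$

By Jensen's inequality both are bounded below. Since $\mu,\nu$ have Gaussian tails, both are then finite, smooth and convex.

The conditional law of $U$ given $V=y$ has density proportional to $e^{\langle Dx,y\rangle-\varphi(x)}$ with respect to $\mu$. It is therefore $K$-strongly log-concave for every $y$. It is also an exponential family in $y$, so its derivative in a direction $a$ satisfies

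$$\partial_a\,\kappa_k(U\mid y)=\kappa_{k+1}(U\mid y)[Da].\tag{5}$$

**Lemma 2 (Linear response).** *The following hold, also with $U$ and $V$ exchanged.*

*(i) $\operatorname{Var}\mathbb E[h(U)\mid V]\le K^2\epsilon^2\operatorname{Var}h(U)$ for all square-integrable $h$.*

*(ii) $\|\mathbb E[\langle a,U\rangle\mid V]-\langle Da,V\rangle\|_2\le C\epsilon^2\|a\|$. In particular, $\|\mathbb E[UV^\top]-D\|_{\rm op}\le C\epsilon^2$.*

*(iii) $\|\mathbb E\kappa_k(U\mid V)-\kappa_k(U)\|\le C\epsilon^2\sqrt d$ for $k=3,4$.*

*Proof.* (i) For bounded $h$, we have $\nabla_y\mathbb E[h\mid y]=D\operatorname{Cov}(U,h\mid y)$. Its squared norm is at most $\epsilon^2K\operatorname{Var}(h\mid y)$. Apply the Poincaré inequality for $V$, then extend to all $h$ by density.

(ii) Let $F(y)=\mathbb E[\langle a,U\rangle\mid y]$, which has mean zero. By (5) and Lemma 1(i), $\|\nabla^2F\|\le C\epsilon^2\|a\|$ everywhere. Hence (3) gives

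$$\|F-\langle\mathbb E\nabla F,V\rangle\|_2\le C\epsilon^2\|a\|.$$

Also $\mathbb E\nabla F=D\,\mathbb E[\operatorname{Cov}(U\mid V)]\,a$. By (i), the matrix $\mathbb E\operatorname{Cov}(U\mid V)=I-\operatorname{Cov}(\mathbb E[U\mid V])$ is within $K^2\epsilon^2$ of $I$ in operator norm. This proves (ii).

(iii) Collect the first three conditional cumulants into one vector,

$$Z=\big(\kappa_1(U\mid V),\kappa_2(U\mid V),\kappa_3(U\mid V)\big).$$

By (5) and Lemma 1(i), $Z$ is a $C\epsilon$-Lipschitz function of $V$. It therefore has Poincaré constant $C\epsilon^2$. The Poincaré inequality for $V$ also gives

$$\operatorname{tr}\operatorname{Cov}Z\le K\sum_{j=1}^d\|\partial_jZ\|_2^2\le C\epsilon^2d.$$

Lemma 1(i), now applied to $Z$, yields $\|\kappa_\ell(Z)\|\le C\epsilon^\ell\sqrt d$ for $\ell=2,3,4$. In (F3), a partition with $\ell\ge2$ blocks contributes a subarray of $\kappa_\ell(Z)$, up to a permutation of indices. Summing over these partitions proves (iii). ∎

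### B.3 (S2) Expansion of the transport value

**Lemma 3.** *With an implied constant depending only on $K$,*

$$\begin{aligned}\mathcal G(D)={}&\tfrac12\operatorname{tr}D^2-\tfrac14\operatorname{tr}D^4+\tfrac16\langle\kappa_3(DU),\kappa_3(V)\rangle\\&+\tfrac1{24}\langle\kappa_4(DU),\kappa_4(V)\rangle+O(\epsilon^5d).\end{aligned}$$

*Proof.* Let $F_j(y)=\mathbb E[(DU)_j\mid y]$. By (5), $\nabla^kF_j=\kappa_{k+1}(DU\mid y)[e_j]$, so Lemma 1(i) gives $\|\nabla^4F_j\|\le C\epsilon^5$. Apply Lemma 1(ii) to $\mathbb E[V_jF_j(V)]$ and sum over $j$:

$$\mathbb E\langle DU,V\rangle=\sum_{k=1}^3\frac1{k!}\big\langle\kappa_{k+1}(V),\,\mathbb E\kappa_{k+1}(DU\mid V)\big\rangle+O(\epsilon^5d).$$

By Lemma 2(ii), $\operatorname{Cov}(\mathbb E[U\mid V])$ is within $C\epsilon^3$ of $D^2$ in operator norm. The term $k=1$ is therefore $\operatorname{tr}D^2-\operatorname{tr}D^4+O(\epsilon^5d)$.

For $k=2,3$, Lemma 1(i) gives $\|\kappa_{k+1}(V)\|\le C\sqrt d$. By Lemma 2(iii), replacing the conditional cumulants by unconditional ones costs $O(\epsilon^{k+3}d)$. Thus

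$$\begin{aligned}\mathbb E_{Q_D}\langle DU,V\rangle={}&\operatorname{tr}D^2-\operatorname{tr}D^4+\tfrac12\langle\kappa_3(DU),\kappa_3(V)\rangle\\&+\tfrac16\langle\kappa_4(DU),\kappa_4(V)\rangle+O(\epsilon^5d).\end{aligned}$$

The function $t\mapsto\mathcal G(tD)$ is convex, vanishes at zero, and has subgradient $\mathbb E_{Q_{tD}}\langle DU,V\rangle$. Apply the last display to $tD$, divide by $t$, and integrate over $(0,1]$. ∎

Write any $A\in\mathcal A$ as $A=W^{1/2}P$ with $PP^\top=I_d$. By (F1), Lemma 3 applies to the laws of $U=Pu$ and $V=Pv$. For these marginals it gives

$$\mathcal J(A)=-\beta\operatorname{tr}(A\Gamma A^\top)+\mathcal G(\beta W)+O(\beta^5d).\tag{6}$$

### B.4 (S3) A lower bound for all encoders

**Proposition 1.** *Under the hypotheses of Theorem 1, for every pair $f,g$ there are $A\in\mathcal A$ and $\eta,t\ge0$ such that*

$$\mathcal L(f,g)\ge\mathcal J(A)+c\beta d\,\eta+c\beta^2t-C\beta^5d,\tag{7}$$

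*and*

$$\operatorname{dist}^2(f,g;A)\le2\eta+2t/d,\qquad|\Delta_{\rm gap}-2(1-\rho)|\le2\theta+C\eta,\qquad\Delta_{\rm centroid}\le4\eta.\tag{8}$$

*Proof.* **Decomposition.** Project the encoders onto constants and canonical variables:

$$f=\bar f+(M+H)u+\xi_0,\qquad g=\bar g+(M-H)v+\zeta_0.$$

Here $\xi_0,\zeta_0$ are centered and uncorrelated with $u,v$ respectively. Since both encoders have unit norm,

$$\eta:=1-\|M\|^2=\|H\|^2+\tfrac12\big(\|\bar f\|^2+\|\bar g\|^2+\|\xi_0\|_2^2+\|\zeta_0\|_2^2\big).$$

Write $M=SP$, with $S\succeq0$ and $PP^\top=I_d$. The eigenvalues of $dS^2$ sum to $d(1-\eta)$. We modify them in two stages:

1. Lower those above $2$ to $2$, and let $t$ be the total amount removed.
2. Raise those below $1$, never beyond $1$, until the trace is $d$.

The second stage is possible because raising all of them to $1$ would give trace at least $d$. It adds a total of $t+d\eta$.

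Call the resulting matrix $W$, and put $A=W^{1/2}P\in\mathcal A$ and $B=dS^2-W$. Then

$$\|B\|_*=2t+d\eta,\qquad\langle W,B\rangle\ge2t-(t+d\eta)=t-d\eta.\tag{9}$$

Since $(\sqrt x-\sqrt y)^2\le|x-y|$,

$$\operatorname{dist}^2(f,g;A)=\eta+\|M-A/\sqrt d\|^2\le\eta+\|B\|_*/d.$$

This is the first bound in (8). The bound on $\Delta_{\rm centroid}$ follows from the formula for $\eta$.

**Alignment.** By Assumption 1,

$$\mathbb E\langle f,g\rangle=\langle\bar f,\bar g\rangle+\operatorname{tr}(M\Gamma M^\top)-\operatorname{tr}(H\Gamma H^\top)+\mathbb E\langle\xi_0,\zeta_0\rangle,$$

and the last term is at most $\rho'\eta$ in absolute value. Hence $|\mathbb E\langle f,g\rangle-\rho|\le\theta+C\eta$, which completes (8). Next,

$$d\operatorname{tr}(M\Gamma M^\top)-\operatorname{tr}(A\Gamma A^\top)=\langle B,P\Gamma P^\top\rangle\le\rho t-(\rho-\theta)(t+d\eta).$$

Using $\Gamma\succeq0$, we obtain

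$$\alpha\mathbb E\langle f,g\rangle\le\alpha\langle\bar f,\bar g\rangle+\beta\operatorname{tr}(A\Gamma A^\top)+\beta\theta t-\alpha(\rho-\rho'-\theta)\eta.\tag{10}$$

**Repelling.** Put $U=Pu$, $V=Pv$ and $D=\beta W$. Couple $U,V$ by $Q_D$. Then draw $X_I$ given $U$ and $X_T$ given $V$ independently, from their original conditional laws.

The resulting coupling $Q$ has the correct data marginals. Its relative entropy $\mathcal I$ with respect to their product equals that of $Q_D$. The Gibbs variational inequality, applied to each half of the repelling term, gives

$$\mathcal L^{\rm rep}(\mu_I,\mu_T)\ge\alpha\,\mathbb E_Q\langle f,g\rangle-\mathcal I.\tag{11}$$

With $J=HP^\top$, rewrite the encoders as

$$f=\bar f+(S+J)U+\xi,\qquad g=\bar g+(S-J)V+\zeta.$$

The remainders $\xi,\zeta$ are centered and uncorrelated with $U,V$ respectively. Each of $\|J\|^2$, $\|\xi\|_2^2$ and $\|\zeta\|_2^2$ is at most $2\eta$.

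Under $Q$, we may replace $\xi$ by $\mathbb E[\xi\mid U]$ and $\zeta$ by $\mathbb E[\zeta\mid V]$. Lemma 2, applied coordinate by coordinate, gives

$$|\mathbb E_Q\langle\xi,\zeta\rangle|\le C\beta\eta,\qquad|\mathbb E_Q\langle(S+J)U,\zeta\rangle|+|\mathbb E_Q\langle\xi,(S-J)V\rangle|\le C\beta^2\sqrt\eta.$$

Let $R=\mathbb E_Q[UV^\top]$, so that $\|R-D\|_{\rm op}\le C\beta^2$. The two linear parts contribute

$$\big\langle R,\ S^2+(J^\top S-SJ)-J^\top J\big\rangle.$$

The middle matrix is antisymmetric, hence orthogonal to $D$, and its nuclear norm is at most $2\|J\|$. Therefore

$$\mathbb E_Q\langle f,g\rangle\ge\langle\bar f,\bar g\rangle+\langle R,S^2\rangle-C(\beta^2\sqrt\eta+\beta\eta).\tag{12}$$

Now $\alpha\langle R,S^2\rangle=\langle R,D\rangle+\beta\langle R,B\rangle$, and $\langle R,D\rangle-\mathcal I=\mathcal G(D)$. By (9),

$$\beta\langle R,B\rangle\ge\beta^2(t-d\eta)-C\beta^3(2t+d\eta).$$

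**Conclusion.** Combine these estimates with (6), (10) and $\theta\le\beta/4$. The terms $\alpha\langle\bar f,\bar g\rangle$ cancel, leaving

$$\mathcal L\ge\mathcal J(A)+(\tfrac34-C\beta)\beta^2t+\alpha(\rho-\rho'-C\beta)\eta-C\alpha\beta^2\sqrt\eta-C\beta^5d.$$

Since $C\beta^2\sqrt\eta\le\frac12(\rho-\rho')\eta+C'\beta^4$, this proves (7). ∎

### B.5 (S4) Encoders that attain the bound

**Proposition 2.** *Under the hypotheses of Theorem 1, for every $A\in\mathcal A$ there are encoders with $\mathcal L(f,g)\le\mathcal J(A)+C\beta^5d$.*

*Proof.* Write $A=W^{1/2}P$, $U=Pu$ and $V=Pv$. Put $\beta'=\beta/(1-\beta^3)^2$, and let $\varphi,\psi$ be the potentials (4) for $D=\beta'W$. Define the event

$$E_I=\big\{\|Au\|\ge(1-\beta^3)\sqrt d,\ \ \varphi(U)\le\mathbb E\varphi+\beta^5d\big\},$$

and define $E_T$ in the same way from $Av$ and $\psi(V)$.

The Poincaré inequality gives $\operatorname{Var}\|Au\|^2\le8Kd$. Since $\nabla\varphi(x)=D\,\mathbb E_{Q_D}[V\mid x]$, it also gives $\operatorname{Var}\varphi\le C\beta^4d$, by Lemma 2(i). Chebyshev's inequality and $d\ge\beta^{-10}$ then yield

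$$\mathbb P(E_I^c)+\mathbb P(E_T^c)\le\frac{C}{\beta^6d}\le C\beta^4.$$

Fix a unit vector $e$. Let $f=Au/\|Au\|$ on $E_I$ and $f=e$ otherwise. Define $g$ in the same way.

**Alignment.** We have $\mathbb E(1-\|Au\|/\sqrt d)^2\le8K/d$, and the same bound for $Av$. Hence

$$\alpha\mathbb E\langle f,g\rangle\ge\beta\operatorname{tr}(A\Gamma A^\top)-C\alpha(d^{-1/2}+\beta^4)\ge\beta\operatorname{tr}(A\Gamma A^\top)-C\beta^5d.$$

**Repelling.** Fix an image in $E_I$ and draw an independent text. If the text lies in $E_T$, then $\alpha\langle f,g\rangle\le\max\{0,\langle DU,V\rangle\}$. By (4),

$$\mathbb E_{X_T}\big[e^{\langle DU,V\rangle}\mathbf 1_{E_T}\big]\le e^{\varphi(U)+\mathbb E\psi+\beta^5d}\le e^{\mathcal G(D)+2\beta^5d}.$$

If the text lies outside $E_T$, the score is $\alpha\langle f,e\rangle$. Adding the three possible contributions gives

$$\log\mathbb E_{X_T}e^{\alpha\langle f,g\rangle}\le\log3+\alpha|\langle f,e\rangle|+\mathcal G(D)+2\beta^5d\quad\text{on }E_I.\tag{13}$$

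Outside $E_I$, the left side is at most $\alpha$. Also $\mathbb E[|\langle f,e\rangle|\mathbf 1_{E_I}]\le C/\sqrt d$. The expectation of the left side of (13) is therefore at most $\mathcal G(D)+C\beta^5d$. The other half of the repelling term is treated identically.

Finally, $\beta'=\beta+O(\beta^4)$, so Lemma 3 gives $\mathcal G(D)=\mathcal G(\beta W)+O(\beta^5d)$. Apply (6). ∎

**Proof of Theorem 1.** Propositions 1 and 2 give the optimal value. For a near-optimal pair, (7) then forces

$$\mathcal J(A)\le\min_{\mathcal A}\mathcal J+C\beta^5d,\qquad\eta\le C\beta^4,\qquad t\le C\beta^3d.$$

The remaining claims follow from (8). ∎

## C Theoretical Results for Independent Factors

Put $N_k(G)=\sum_{i,j}G_{ij}^k$. When the coordinates are i.i.d., additivity of cumulants gives

$$\langle\kappa_k(Au),\kappa_k(Av)\rangle=s_kN_k(A^\top A),\qquad k=3,4.\tag{14}$$

For $A=W^{1/2}P\in\mathcal A$, let $\Pi=P^\top P$, an orthogonal projection of rank $d$. Write $t_i=\Pi_{ii}$, and abbreviate $N_k=N_k(\Pi)$. Since $\Pi^2=\Pi$,

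$$\sum_{i,j}\Pi_{ij}^2=d,\qquad\sum_{j\ne i}\Pi_{ij}^2=t_i(1-t_i)\le\tfrac14.\tag{15}$$

The entrywise power $\Pi^{\circ k}$ is a principal submatrix of $\Pi^{\otimes k}$, so $0\preceq\Pi^{\circ k}\preceq I$. In particular, $0\le N_3,N_4\le d$.

### C.1 Reduction to a projection

Let $\ell_0=-\rho\beta+\beta^2/2-\beta^4/4$. Define $m=N_3$ if $s_3\ge0$, and $m=d-N_3$ if $s_3<0$.

**Lemma 4.** *For every $A\in\mathcal A$,*

$$\begin{aligned}\mathcal J(A)\ge{}&d\ell_0+\frac{\beta^3d}6\min(s_3,0)+\frac{|s_3|\beta^3}{12}m+\frac{s_4\beta^4}{24}N_4\\&+\frac{\beta^2}4\|W-I\|^2-C\beta^5d.\end{aligned}\tag{16}$$

*Proof.* Put $\delta=\|W-I\|$. Since $\operatorname{tr}W=d$, we have $\operatorname{tr}W^2=d+\delta^2$.

The matrix $A^\top A-\Pi=P^\top(W-I)P$ has norm $\delta$ and entries bounded by $1$. Expanding the cube entrywise gives

$$\big|N_3(A^\top A)-N_3-3\langle Y,W-I\rangle\big|\le4\delta^2,\qquad Y=P\,\Pi^{\circ2}P^\top.$$

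Here $0\preceq Y\preceq I$ and $\operatorname{tr}Y=N_3$. Hence $\|Y\|^2\le N_3$ and $\|I-Y\|^2\le d-N_3$. Because $W-I$ has trace zero, either bound may be used, and $|\langle Y,W-I\rangle|\le\sqrt m\,\delta$. It follows that

$$s_3N_3(A^\top A)\ge d\min(s_3,0)+\tfrac12|s_3|m-C\delta^2.$$

Cauchy–Schwarz bounds the change in the fourth-order terms:

$$|N_4(A^\top A)-N_4|+|\operatorname{tr}W^4-d|\le C\sqrt d\,\delta.$$

Insert these estimates into $\mathcal J$. Use $\operatorname{tr}(A\Gamma A^\top)\le\rho d$ and $\beta^4\sqrt d\,\delta\le\beta^3\delta^2+\beta^5d$ to obtain (16). ∎

### C.2 Extremal projections

Define $\Xi=\sum_{i,j}\Pi_{ij}^2\,\big|\tfrac14-\Pi_{ij}^2\big|$.

**Lemma 5 (Rigidity).** *Let $n\ge2d$.*

*(i) We have $d-N_4\le2(d-N_3)$. Some selection matrix $A_*$ satisfies $\|\Pi-A_*^\top A_*\|^2\le\frac83(d-N_4)$.*

*(ii) We have $N_4\le\frac d4-\Xi+6\sqrt{dN_3}$. Some difference matrix $A_*$ satisfies $\|\Pi-A_*^\top A_*\|^2\le C(\Xi+N_3)$.*

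*(iii) We have $\sum_it_i^2\le d^{2/3}N_4^{1/3}$.*

*Proof.* (i) The first claim follows from $1-x^2\le2(1-x)$. By (15),

$$d-N_4\ge\tfrac34\sum_{i\ne j}\Pi_{ij}^2=\tfrac34\Big(d-\sum_it_i^2\Big).$$

Let $A_*$ select the $d$ largest diagonal entries, with index set $\mathcal S$. The $t_i$ lie in $[0,1]$ and sum to $d$, so $\sum_it_i^2\le\sum_{i\in\mathcal S}t_i$. Finally, $\|\Pi-A_*^\top A_*\|^2=2(d-\sum_{i\in\mathcal S}t_i)$.

(ii) Put $r_i=\sum_j\Pi_{ij}^3$. Since $0\preceq\Pi^{\circ3}\preceq I$, we have $\sum_ir_i^2\le N_3$. If $t_i>1/2$, then (15) gives

$$r_i\ge t_i^3-\tfrac12t_i(1-t_i)\ge\tfrac34(t_i-\tfrac12)\ge\tfrac12t_i^2(t_i^2-\tfrac14).$$

There are at most $2d$ such indices, and no off-diagonal entry exceeds $1/2$ in absolute value. Hence

$$\frac d4-N_4=\Xi-2\sum_{t_i>1/2}t_i^2(t_i^2-\tfrac14)\ge\Xi-4\sqrt{2dN_3},$$

which proves the first claim.

Call a pair $\{i,j\}$ with $i\ne j$ *heavy* if $|\Pi_{ij}|>2/5$. By (15), heavy pairs are disjoint. We account for all entries of $\Pi$.

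- Off-diagonal entries outside heavy pairs satisfy $\frac14-\Pi_{ij}^2\ge0.09$. Their total squared mass is at most $C\Xi$.
- If $i$ lies in no heavy pair, use $t_i^2\le C\big[t_i(1-t_i)+t_i^2|\frac14-t_i^2|\big]$. By (15) and the previous item, these diagonal entries have total squared mass at most $C\Xi$.
- All four entries of a heavy block have absolute value at least $1/5$, by (15). Rounding each to $\pm1/2$ according to its sign costs at most $C\Xi$ in total squared error.
- If a heavy pair has $\Pi_{ij}>0$, then $r_i\ge0.4^3-0.09^{3/2}>0.03$. There are at most $CN_3$ such pairs, and we delete their blocks.

What remains is the projection $\Pi'$ onto the span of $e_i-e_j$ over the negative heavy pairs. It satisfies $\|\Pi-\Pi'\|^2\le C(\Xi+N_3)$.

The ranks of two orthogonal projections differ by at most their squared distance. Adding or deleting that many disjoint pairs gives the required $A_*$.

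(iii) Apply Hölder's inequality to $t_i^2=t_i^{2/3}t_i^{4/3}$, and use $\sum_it_i^4\le N_4$. ∎

### C.3 Proof of Theorem 2

**Three competitors.** A selection matrix has $(N_3,N_4)=(d,d)$. A difference matrix has $(N_3,N_4)=(0,d/4)$.

For the third competitor, let $k=\lceil\beta^{-1/2}\rceil$. Take $d$ rows with disjoint supports, each having $k$ entries equal to $1/\sqrt{2k}$ and $k$ equal to $-1/\sqrt{2k}$. This is possible because $n\ge4d/\sqrt\beta$. Call this matrix $A_{\rm mix}$. It has $N_3=0$ and $N_4=d/(4k^2)\le\beta d$.

By (14) and $\theta\le\beta^4$, these matrices attain the three values in (1), up to $O(\beta^5)$. It remains to prove matching lower bounds.

Fix a near-optimal pair, and let $A$ be the matrix given by Theorem 1. In each case below, (16) matches one competitor, and comparing the two also gives $\|W-I\|^2\le C\beta^3d$. Since $\|A-P\|\le\|W-I\|$, this implies

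$$\operatorname{dist}^2(f,g;P)\le C\beta^3.\tag{17}$$

**Case 1.** Suppose $s_3<0$. By Lemma 5(i), the terms involving $m$ and $N_4$ in (16) sum to at least $s_4\beta^4d/24+c\beta^3m$. This matches the selection matrix and forces $d-N_4\le2m\le C\beta^2d$.

If $s_3=0$ and $s_4<0$, then $N_4\le d$ gives the matching bound directly, and forces $d-N_4\le C\beta d$.

In both situations, Lemma 5(i) gives a selection matrix with $\|\Pi-A_*^\top A_*\|^2\le C\beta d$.

**Case 2.** Suppose $s_3>0$ and $s_4<0$. By Lemma 5(ii) and Young's inequality,

$$\frac{s_3\beta^3}{12}N_3+\frac{s_4\beta^4}{24}N_4\ge\frac{s_4\beta^4d}{96}+c\beta^3N_3+c\beta^4\Xi-C\beta^5d.$$

This matches the difference matrix and forces $N_3+\Xi\le C\beta d$. Lemma 5(ii) gives a difference matrix with $\|\Pi-A_*^\top A_*\|^2\le C\beta d$.

**Encoders and gaps in cases 1 and 2.** The singular values of $PA_*^\top$ lie in $[0,1]$, so

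$$\min_{O\text{ orthogonal}}\|P-OA_*\|^2=2d-2\|PA_*^\top\|_*\le2d-2\|PA_*^\top\|^2=\|\Pi-A_*^\top A_*\|^2.$$

Together with (17), this gives $\operatorname{dist}^2(f,g;OA_*)\le C\beta$.

The vectors $A_*u$ and $A_*v$ have laws $q_I^{\otimes d}$ and $q_T^{\otimes d}$. The squared Wasserstein distance is additive over product measures and invariant under a common rotation. Also $\mathcal W_2^2(\mathcal N(0,I/d),\sigma_d)\le2/d$. The triangle inequality now proves (2).

In both cases, one cumulant of order three or four has strictly opposite signs under $q_I$ and $q_T$. These laws are therefore distinct, and neither is Gaussian.

**Case 3.** Suppose $s_3\ge0$ and $s_4\ge0$. The terms involving $m$ and $N_4$ in (16) are nonnegative, so the bound matches $A_{\rm mix}$. This completes the proof of (1).

If $s_4>0$, the comparison forces $N_4\le C\beta d$. Lemma 5(iii) then gives $\sum_it_i^2\le C\beta^{1/3}d$.

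Let $\chi$ be the scalar Stein kernel of $u_1$. The conditional expectation of $P\operatorname{diag}(\chi(u_i))P^\top$ given $Pu$ is a symmetric Stein kernel of $Pu$. By (F4), Jensen's inequality and independence,

$$\mathcal W_2^2\big(\operatorname{law}(Pu),\mathcal N(0,I_d)\big)\le\operatorname{Var}\chi(u_1)\sum_it_i^2\le C\beta^{1/3}d.$$

The same holds for $Pv$. Rescale by $d^{-1/2}$ and use (17). ∎

### C.4 Proof of Theorem 3

**Lower bound.** Keeping only same-modality negatives gives

$$\mathcal L^{\rm rep}(\bar\mu,\bar\mu)\ge\tfrac12\mathcal L^{\rm rep}(\mu_I,\mu_I)+\tfrac12\mathcal L^{\rm rep}(\mu_T,\mu_T)-\log2.$$

Repeat the proof of Proposition 1 with the same $P,W,S,J$. In (11), use the entropic coupling of $U$ with a copy of itself for the first term, and that of $V$ with a copy of itself for the second. Call their cross-covariances $R_1,R_2$. Both are within $C\beta^2$ of $D$ in operator norm.

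The means now contribute $\frac12(\|\bar f\|^2+\|\bar g\|^2)\ge\langle\bar f,\bar g\rangle$. The linear parts contribute

$$\tfrac12\langle R_1+R_2,\ S^2+J^\top J\rangle+\tfrac12\langle R_1-R_2,\ J^\top S+SJ\rangle,$$

and the last term is $O(\beta^2\sqrt\eta)$. The terms involving $\xi,\zeta$ are bounded as before. Thus the lower bound in (12) holds for the average of the two terms, with $R=(R_1+R_2)/2$.

Since $\log2\le\beta^5d$, Proposition 1 follows for $\mathcal L_{\rm pool}$, with $s_k$ replaced by

$$\bar s_k=\tfrac12\big(\kappa_k(u_1)^2+\kappa_k(v_1)^2\big).$$

By hypothesis, $\bar s_3\ge0$ and $\bar s_4>0$.

**Upper bound.** Take $A=A_{\rm mix}$. By Lemma 3, the transport values for the three pairs of marginals $(U,U)$, $(U,V)$ and $(V,V)$ all equal $d(\beta^2/2-\beta^4/4)+O(\beta^5d)$.

In the proof of Proposition 2, define $E_I,E_T$ by imposing the upper bounds on all the corresponding potentials at once. The exceptional probability is still $O(\beta^4)$, and (13) holds for each pair of modalities. The pooled partition function is an average of two such partition functions. Hence

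$$\inf\mathcal L_{\rm pool}\le d\ell_0+C\beta^5d.$$

Comparing with (7) and (16) shows that every near-optimal pair satisfies

$$\eta\le C\beta^4,\qquad t+\|W-I\|^2\le C\beta^3d,\qquad N_4\le C\beta d.$$

The bound on the paired gap follows from (8). The Wasserstein bounds follow from the Stein argument in case 3 of §C.3. ∎
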